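# On Extracting Maximum Stable Sets in Perfect Graphs: A Short Proof Using Clique Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the algorithm of Yıldırım and Fan-Orzechowski for the maximum stable set problem in perfect graphs. They proved that, given a polynomial-time solver for the theta problem, it finds a maximum stable set of a perfect graph $G$ on $n$ vertices in polynomial time, and approximates the theta number of at most $\min\{\alpha(G),n/3\}$ successively smaller graphs. We give a short proof of this theorem, with the same algorithm, accuracy and bound. The selection of a vertex is justified by one quadratic identity, applied to a suitable clique cover, and the Cauchy–Schwarz inequality. Orthonormal systems, the theta body and the polyhedral characterization of perfect graphs are not needed.

**Keywords:** maximum stable sets, perfect graphs, clique covers, Lovász's theta function

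## 1. Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices. A set of vertices is *stable* if no two of its members are adjacent, and is a *clique* if every two are. We write $\alpha(G)$ for the largest size of a stable set. A *clique cover* is a partition of $V$ into cliques. The graph $G$ is *perfect* if every induced subgraph $H$ has a clique cover with $\alpha(H)$ cliques.

For a perfect graph, $\alpha(G)$ equals the theta number of Lovász [10], which is the optimal value of a semidefinite program. Grötschel, Lovász, and Schrijver [6] used this to find a maximum stable set, deleting one vertex at a time and recomputing the theta number. Yıldırım and Fan-Orzechowski [12] instead read off a vertex of a maximum stable set from a rough approximate solution. Their main theorem [12, Theorem 4.1] shows that $\min\{\alpha(G),n/3\}$ approximate theta computations suffice.

Their proof factors the approximate solution, builds an orthonormal system from the factors, and uses a tensor product argument to obtain a point of the theta body $TH(G)$. It then invokes the theorem that $TH(G)$ is the stable set polytope when $G$ is perfect [7], which rests on the polyhedral work of Fulkerson [4] and Chvátal [2]. Finally, it writes the point as a convex combination of stable sets and estimates the coefficients.

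We replace all of these steps by a direct estimate on the row sums of the matrix returned by the solver. The estimate uses only the definition of perfection, applied to $G$ and to one induced subgraph. Beyond elementary linear algebra, the only result we quote is the polynomial-time solvability of semidefinite programs, on which [12] also relies.

Both ingredients of the estimate have classical origins. The identity in Lemma 2.1 is a rescaled form of the textbook calculation that bounds the theta number by the size of a clique cover (see [8] and [11, Chap. 67]). The choice of cover in Proposition 3.1 is the main step in the usual proof of Lovász's replication lemma [9]. We prove both in full. Our contribution is the observation that, for this cover, a single term of the identity controls the quantity tested by the algorithm.

Among later papers, Gong, Cifuentes, and Toriello [5] round a single optimal solution of the theta problem, with guarantees for generalized split, chordal, and co-chordal graphs. They use the related fact that a vertex in no maximum stable set is covered in excess by some optimal fractional clique cover, which they derive from the polyhedral characterization and strict complementarity. Ahmadi, Kothari, and Tang [1] decide by counting walks whether a perfect graph has a clique of a given size, and then find a maximum clique with one such decision per vertex. These papers analyze different algorithms, and we know of no earlier proof of the theorem other than that of [12].

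Section 2 recalls the theta problem and proves the identity. Section 3 applies it to approximate solutions. Section 4 states the algorithm and proves the theorem, and Section 5 contains closing remarks.

### 1.1. Notation

We write $e$ for the all-ones vector, $e_j$ for the $j$th unit vector, $I$ for the identity matrix, $J=ee^T$, and $E_{ij}=e_ie_j^T+e_je_i^T$. The incidence vector of $C\subseteq V$ is $\chi^C$, and $G-C$ is the subgraph induced by $V\setminus C$. For symmetric matrices, $A\bullet B=\operatorname{trace}(AB)$, and $X\succeq0$ means that $X$ is positive semidefinite. Such an $X$ satisfies the Cauchy–Schwarz inequality $(u^TXw)^2\le(u^TXu)(w^TXw)$. In particular, its $j$th row vanishes if $X_{jj}=0$.

## 2. Theta function: Formulations and an identity

The theta problem of a nonempty graph $G$ is the primal-dual pair

$$
\begin{aligned}
&\text{(T1}(G))\quad \max\{J\bullet X:\ I\bullet X=1,\ X_{ij}=0\text{ for }(i,j)\in E,\ X\succeq0\},\\
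&\text{(T2}(G))\quad \min\Big\{\lambda:\ Z=\lambda I-J-\sum_{(i,j)\in E}y_{ij}E_{ij}\succeq0\Big\}.
\end{aligned}
$$

As in [12], a feasible pair has *absolute error* $\epsilon$ if $\lambda-J\bullet X<\epsilon$. A maximum stable set $S$ gives $0\le(\chi^S)^TZ\chi^S=\alpha(G)(\lambda-\alpha(G))$. Hence $\lambda\ge\alpha(G)$, and every pair with absolute error $\epsilon$ satisfies

$$
J\bullet X>\alpha(G)-\epsilon. \tag{1}
$$

For rational $\epsilon>0$, a rational feasible pair with absolute error $\epsilon$ can be computed in time polynomial in $n$ and the bit size of $\epsilon$ [3, 7] (see Note 1). By a *polynomial-time solver* we mean any routine with this guarantee. It may make use of a suggested starting point (see Note 2).

**Lemma 2.1.** *Let $X$ be feasible for (T1($G$)), and let $t=J\bullet X$. Let $C_1,\dots,C_k$ be a clique cover of $G$, and put $w_l=e-t\chi^{C_l}$. Then*

$$
\sum_{l=1}^k w_l^TXw_l=t(k-t). \tag{2}
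$$

*In particular, $0\le t\le k$.*

**Proof:** We have $e^TXe=t$ and $\sum_l\chi^{C_l}=e$. Since $X$ vanishes on edges, $\sum_l(\chi^{C_l})^TX\chi^{C_l}=I\bullet X=1$. The left side of (2) therefore expands to $kt-2t^2+t^2$. It is nonnegative because $X\succeq0$, which gives the last assertion. □

## 3. Row sums of approximate solutions

The following estimate is the core of the proof.

**Proposition 3.1.** *Let $G$ be perfect, let $X$ be feasible for (T1($G$)), and let $t=J\bullet X$. If the vertex $j$ lies in no maximum stable set, then*

$$
(Xe)_j^2\le(\alpha(G)-t)\,t\,X_{jj}.
$$

**Proof:** Choose a clique cover with $\alpha(G)$ cliques. Let $Q$ be the clique containing $j$, and put $C_1=Q\setminus\{j\}$. A maximum stable set has one vertex in each clique of the cover and avoids $j$, so it meets $C_1$. Thus $\alpha(G-C_1)\le\alpha(G)-1$. By perfection, $C_1$ extends to a clique cover $C_1,\dots,C_k$ of $G$ with $k\le\alpha(G)$.

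Apply Lemma 2.1 to this cover. Since $j$ is adjacent to every vertex of $C_1$, we have $e_j^TX\chi^{C_1}=0$. All terms of the sum in (2) are nonnegative, so

$$
(Xe)_j^2=(e_j^TXw_1)^2\le X_{jj}\,w_1^TXw_1\le X_{jj}\,t(k-t)\le X_{jj}\,t(\alpha(G)-t).\qquad\square
$$

For a feasible $X$ with $t=J\bullet X>0$ and a tolerance $\epsilon>0$, the algorithm of [12] chooses a vertex from

$$
K=\{i\in V:x_i>\epsilon\},\qquad\text{where}\quad x_i=\begin{cases}(Xe)_i^2/(tX_{ii})&\text{if }X_{ii}>0,\\0&\text{otherwise.}\end{cases}
$$

Since $X_{ii}=0$ forces $(Xe)_i=0$, we can clear denominators and write

$$
K=\{i\in V:(Xe)_i^2>\epsilon\,t\,X_{ii}\}. \tag{3}
$$

**Corollary 3.1.** *Let $G$ be perfect and let $\epsilon=\alpha(G)/(n+1)$. Suppose that $X$ is feasible for (T1($G$)) and $t=J\bullet X>\alpha(G)-\epsilon$. Then $K$ is nonempty, and each of its vertices lies in a maximum stable set.*

**Proof:** The row sums of $X$ add up to $t$, and $t>\alpha(G)-\epsilon=n\epsilon>0$. Hence

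$$
\sum_{i\in V}(Xe)_i^2\ge\frac{t^2}{n}>\epsilon t=\sum_{i\in V}\epsilon\,t\,X_{ii},
$$

so some vertex satisfies the inequality in (3). Since $\alpha(G)-t<\epsilon$, Proposition 3.1 shows that every such vertex lies in a maximum stable set. □

## 4. The algorithm

We now restate Algorithm 1 of [12]. It maintains a set $S$, an induced subgraph $H$ of $G$, and, from Step 2 on, a counter $a$. To *take* a vertex of $H$ means to add it to $S$, delete it and its neighbors from $H$, and decrease $a$ by one if $a$ has been set.

**Algorithm 1** (Yıldırım and Fan-Orzechowski). *Input:* a perfect graph $G$.

1. Set $S\leftarrow\emptyset$ and $H\leftarrow G$. While $H$ has a vertex of degree at most one, take such a vertex. If $H$ is now empty, go to Step 4.
2. Solve the theta problem of $H$ to absolute error $0.99$, store the resulting pair, and set $a\leftarrow\lceil J\bullet X\rceil$.
3. While $H$ is nonempty:
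   - (a) Set $\epsilon\leftarrow a/(|V(H)|+1)$. With the stored pair as starting point, solve the theta problem of $H$ to absolute error $\epsilon$.
   - (b) Form the set $K$ in (3) for $H$, and take a vertex of $K$ of largest degree in $H$.
   - (c) While $H$ has a vertex of degree at most one, take such a vertex.
   - (d) If $H$ is nonempty, restrict $X,y,Z$ to $H$ and keep $\lambda$. Scale $X$ to have trace one, using $I/|V(H)|$ if its trace is zero. Store this pair.
4. Output $S$.

Step 2 and the first execution of Step 3(a) are two stages of one computation on the same graph. Following [12, Section 5], we count one theta computation for each pass through Step 3.

**Theorem 4.1** ([12]). *Let $G$ be a perfect graph on $n$ vertices. Algorithm 1, run with any polynomial-time solver, outputs a maximum stable set of $G$ in polynomial time. It makes at most $\min\{\alpha(G),n/3\}$ approximate theta computations, on graphs with strictly decreasing numbers of vertices.*

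**Proof:** The graph $H$ is always perfect, being an induced subgraph of $G$. We show that the following invariant holds throughout:

> $S$ is stable, no vertex of $H$ lies in $S$ or has a neighbor in $S$, and $|S|+\alpha(H)=\alpha(G)$. Once set, $a=\alpha(H)$.

It holds initially. Taking a vertex that lies in a maximum stable set of $H$ lowers $\alpha(H)$ by exactly one, and so preserves the invariant. There are three points to check.

- In Steps 1 and 3(c), the vertex $i$ taken has at most one neighbor. A maximum stable set that omits $i$ must contain that neighbor, which can be exchanged for $i$. So $i$ lies in a maximum stable set of $H$.
- In Step 2, (1) and Lemma 2.1 with $k=\alpha(H)$ give $\alpha(H)-0.99<J\bullet X\le\alpha(H)$. So $a$ is set to $\alpha(H)$.
- In Step 3(b), we have $\epsilon=\alpha(H)/(|V(H)|+1)$. By (1) and Corollary 3.1, applied to $H$, the set $K$ is nonempty and the vertex taken lies in a maximum stable set of $H$.

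Each pass through Step 3 begins with a graph of minimum degree at least two. It therefore deletes at least three vertices from $H$, and it adds at least one vertex to the stable set $S$. Hence there are at most $\min\{\alpha(G),n/3\}$ passes, on successively smaller graphs. At the end $H$ is empty, and the invariant gives $|S|=\alpha(G)$.

Every tolerance is $0.99$ or a ratio of positive integers at most $n+1$. Thus each call to the solver takes time polynomial in $n$ and returns rational numbers of polynomial bit size. The remaining work consists of vertex deletions, the comparisons in (3), and rounding and rescaling these numbers, all of which take polynomial time. □

## 5. Concluding remarks

The original analysis shows that the vector $x$ defining $K$ lies in the stable set polytope. The algorithm needs only one inequality for each vertex that it must avoid, and one clique cover supplies that inequality. The cover appears only in the proof and is never computed.

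The argument applies to any choice of a vertex from $K$ and to any starting points. The largest-degree rule and the warm starts, whose practical benefits are reported in [12], play no part in the guarantee.

## Notes

1. The result we quote is [3, Theorem 1.1], which is due to Grötschel, Lovász, and Schrijver and is proved in [3] by an interior-point method. Suppose that a semidefinite program in standard form has rational data. Suppose also that we know a rational feasible point and rationals $r,R>0$ such that, within the affine space of the equality constraints, the feasible set contains the Frobenius ball of radius $r$ about that point and lies in the ball of radius $R$. Then a rational feasible point with value within $\delta$ of the optimum can be found in time polynomial in the input size, $\log(R/r)$, and $\log(1/\delta)$.

   For (T1($G$)), use the point $I/n$ with $r=1/n$ and $R=2$. For (T2($G$)), regard $Z$ as the variable, so that $\lambda=Z_{11}+1$, and append the diagonal entry $n+2-\lambda\ge0$. This leaves the optimum unchanged, since $\lambda=n$, $y=0$ is feasible. Use the point $\lambda=n+1$, $y=0$, with $r=1$ and $R=2(n+1)^2$. In both cases take $\delta=\epsilon/3$.

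2. The proof in [12] likewise treats each call to the solver as a polynomial-time operation, and neither paper bounds the iterations of a particular method from the stored pair. Any warm-started method can be made a polynomial-time solver in our sense: run it for a fixed polynomial number of bit operations, check feasibility and the duality gap exactly, and use the method of Note 1 if the check fails.
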